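# The Limits of Bounding Training Data Reconstruction with Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher information leakage is used to certify that a learner resists data reconstruction. If the Fisher information about a $d$-dimensional sample has trace at most $\tau$, unbiased attacks incur mean squared error at least $d/\tau$. Comparable bounds are known for all attacks when the data has a suitable density. In this paper, we determine what survives when each coordinate is stored with $k+1$ levels. Even if the trace bound holds at every point of $[0,1]^d$, the best possible guarantee is $\Theta(\min\{1,\,d/\tau,\,k^2/\tau^2\})$ for $\tau\le k^2/4$, and it is zero for $\tau\ge 40k^2$. We also find the optimal guarantees under an additional spectral bound and for output perturbation, and show that two steps of private SGD attain the rate $k^2/\tau^2$.

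## 1 Introduction

A trained model can reveal its training samples, and it is natural to ask for privacy guarantees stated in terms of reconstruction error. Guo et al. (2022) derived such guarantees from Rényi differential privacy (RDP) and from Fisher information leakage (FIL). Their best experimental guarantees come from the *diagonal* FIL, or dFIL, which is the trace $\tau$ of the Fisher information matrix divided by the data dimension $d$. Unbiased attacks have mean squared error (MSE) at least $d/\tau$, and a dFIL of at most $1$ is read as perfect privacy. Guo et al. left biased attacks for further study.

Other results support this reading of dFIL. Bounds of the same order hold against all attacks when the data distribution has a smooth density (Maeng et al., 2023) or a log-concave one (Aras et al., 2019). Stored images have no density, because their pixels take $k+1$ values, usually with $k=255$. One might expect this to matter only for errors at the scale of the quantization step.

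In this work, we show that quantization matters at every scale, and we quantify its effect up to absolute constants. Suppose that the Fisher information has trace at most $\tau$ and spectral norm at most $\eta^2$ everywhere on the cube, where $\eta^2\le\min\{\tau,k^2/4\}$. We prove that the best possible guarantee is

$$\mathtt{MSE}\asymp\min\Big\{1,\ \max\Big\{\frac1{\eta^2},\frac{d_{\rm eff}}{\tau}\Big\}\Big\},\qquad d_{\rm eff}=\min\Big\{d,\frac{k^2}{\eta^2}\Big\}.$$

The spectral bound $1/\eta^2$ therefore survives, while the dimension in the trace bound is capped. At a dFIL of $1$, the guarantee from the trace alone falls from a constant to order $k^2/d^2$ or less once $d$ exceeds $k$. For example, a learner can have dFIL at most $1$ everywhere and still reveal every 8-bit $224\times224$ color image with MSE below $0.00074$.

Furthermore, we treat the two mechanisms that Guo et al. analyze. For output perturbation, the optimal guarantee has a different rate, $\min\{1,d/\tau,dk^2/\tau^2\}$. Private SGD loses this extra factor of $d$ as soon as it takes a second step.

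## 2 Background

**Fisher information leakage.** Let $\mathcal Z=[0,1]^d$. Fix $\mathcal D\in\mathcal Z^{n-1}$, and let $P_z$ be the law of the model $h\leftarrow\mathcal A(\mathcal D\cup\{z\})$. We call $\mathcal A$ *regular* if these laws have positive densities $p(h|z)$ with respect to a common measure, the densities are twice continuously differentiable in $z$, and the score has mean zero. The Fisher information matrix (FIM) is

$$\mathcal I_h(z)=\mathbb E\big[\nabla_z\log p(h|z)\,\nabla_z\log p(h|z)^\top\big].$$

For $h=g(z)+\mathcal N(0,\sigma^2I)$ it equals $J_g^\top J_g/\sigma^2$, where $J_g$ is the Jacobian. Hannun et al. (2021) proposed the spectral norm of the FIM as a privacy measure. For unbiased attacks, the Cramér–Rao bound gives (Guo et al., 2022, Theorem 2)

$$\mathbb E\|\hat z-z\|^2/d\ \ge\ d/\mathrm{Tr}\,\mathcal I_h(z)\ \ge\ 1/\|\mathcal I_h(z)\|_2. \tag{1}$$

**Guarantees against biased attacks.** The closest prior work is that of Maeng et al. (2023). They use the van Trees inequality to replace the trace in (1) by its average plus the Fisher information of the prior. The latter must be finite, so they smooth their images with noise. Hwang et al. (2026) give spectrum-aware bounds and also evaluate on smoothed images. Aras et al. (2019) remove the prior's Fisher information when the prior is log-concave. Their result gives $\mathtt{MSE}=\Omega(\min\{1,d/\tau\})$ for a target that is uniform on the solid cube.

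**Discrete data.** Chaudhuri et al. (2024) observe that variance bounds mean little for nearly binary images, since rounding removes small noise. The effect we study is different: it appears even when the certified error is far larger than the quantization step. Guarantees based on differential privacy or mutual information do apply to discrete data (Balle et al., 2022; Bourne & Allison, 2026), and our results leave them intact.

## 3 Formalizing Reconstruction of Quantized Data

**Motivation.** Two easy objections to (1) must be set aside to obtain a meaningful question.

1. An adversary with a concentrated prior can succeed without seeing the model. We therefore draw the target uniformly from all representable samples.

2. A learner can be flat near each representable sample, so that its FIM vanishes on the training set. This is a form of gradient masking (Athalye et al., 2018), and by itself it only moves the Fisher information to the points in between. We therefore require the FIM to be small on the whole cube, which implies every averaged or smoothed form of the condition.

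**Threat model.** We use the reconstruction game of Guo et al. with data in the grid $G=\{0,\frac1k,\dots,1\}^d$, where $k\ge1$. The adversary knows the learner and the other samples $\mathcal D\in G^{n-1}$. It observes $h$ and outputs any, possibly randomized, estimate $\hat z$. Its error is $\mathtt{MSE}=\mathbb E\|\hat z-z\|^2/d$, with $z$ uniform on $G$.

A regular learner is *$(\tau,\eta)$-FIL* if, for this $\mathcal D$,

$$\mathrm{Tr}\,\mathcal I_h(z)\le\tau\quad\text{and}\quad\|\mathcal I_h(z)\|_2\le\eta^2\qquad\text{for all }z\in\mathcal Z.$$

Let $\mathtt{MSE}^*(\tau,\eta)$ be the infimum of $\mathtt{MSE}$ over these learners and all attacks. It is the strongest guarantee that the two parameters can imply. When only the trace is controlled we write $\mathtt{MSE}^*(\tau)=\mathtt{MSE}^*(\tau,\sqrt\tau)$. The symbol $\asymp$ denotes equality up to absolute constants.

All our attacks meet their error bounds for *each* $z\in G$. No other prior on $G$ can therefore give a better rate.

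## 4 Error Bound From Uniform FIL

In this section, we prove a lower bound for arbitrary attacks. The difficulty is that paths between grid points in different coordinate directions barely overlap, so each direction might use the entire budget $\tau$. We make the paths overlap by dithering $m$ coordinates of the target, in the analysis only. Those coordinates must then share the budget. The spectral bound limits how large $m$ can be before the learner notices the dither.

Our main tool is the two-point method of Ziv & Zakai (1969); see Jeong et al. (2024) for its behavior on discrete priors. All proofs are in Appendix B.

**Theorem 1.** *Let $\mathcal A$ be $(\tau,\eta)$-FIL, let $m\in\{1,\dots,d\}$, and set $\nu=\min\{\eta,\sqrt{\tau/m}\}$. Then every attack satisfies*

$$\mathtt{MSE}\ \ge\ \underbrace{\frac1{6(2+\nu)^2}}_{\text{estimation}}\cdot\underbrace{\Big(1-\frac{1+\nu/2+\eta\sqrt{m/3}}{k+1}\Big)_+^3}_{\text{quantization}}.$$

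**Observations.**

1. *The continuous bound is a limiting case.* With $m=d$ and $k\to\infty$, we recover $\Omega(\min\{1,d/\tau\})$.

2. *The spectral bound is robust to quantization.* With $m=1$ and $\eta\le k/2$, we get $\Omega(\min\{1,1/\eta^2\})$ in every dimension.

3. *Only about $k^2/\eta^2$ coordinates count.* The quantization factor vanishes for larger $m$. The next section shows that this loss is real.

## 5 Tightness From Masking

We now give a preprocessing step that leaves every stored sample unchanged, yet lowers the trace of the FIM on the whole cube. Define

$$\varphi(x)=x-\frac{\sin(2\pi kx)}{2\pi k},\qquad S(z)=\sum_{i=1}^d\sin^2(\pi kz_i).$$

The soft rounding $\varphi$, applied coordinatewise, maps $\mathcal Z$ to itself and fixes $G$. The function $S$ vanishes on $G$. Since $\varphi'(x)=2\sin^2(\pi kx)$, we have

$$0\le\varphi'\le2,\qquad\sum_i\varphi'(z_i)^2\le4S(z),\qquad\|\nabla S(z)\|^2\le4\pi^2k^2S(z). \tag{2}$$

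**Masking.** Replace each sample $z$ by $\varphi(z)$ with probability $e^{-\lambda S(z)}$, and by the zero vector otherwise. Where $S$ is small, $\varphi$ is nearly flat in most coordinates. Where $S$ is large, the sample is almost always discarded. The decision to discard is a single coin flip, so it adds only a rank-one term to the FIM. This gate is similar in spirit to propose-test-release (Dwork & Lei, 2009).

**Theorem 2.** *Let $\mathcal A$ be a regular learner whose FIM has spectral norm at most $\eta_0^2$ for all $\mathcal D$ and $z$. For every $\lambda>0$, the masked learner is regular and has the same output distribution as $\mathcal A$ on every dataset in $G^n$. Its FIM $\mathcal I'$ satisfies, for all $\mathcal D$ and $z$,*

$$\|\mathcal I'\|_2\le4\pi^2k^2\lambda+4\eta_0^2,\qquad\mathrm{Tr}\,\mathcal I'\le4\pi^2k^2\lambda+\frac{4\eta_0^2}{e\lambda}.$$

*In particular, $\lambda=\eta_0/(\pi\sqrt e\,k)$ gives $\mathrm{Tr}\,\mathcal I'\le16k\eta_0$. Furthermore, every regular learner, whatever its FIM, agrees on $G^n$ with a regular learner whose FIM has trace at most $40k^2$ everywhere.*

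Applied to the Gaussian mechanism, masking matches Theorem 1.

**Corollary 1.** *Let $0<\eta^2\le\min\{\tau,k^2/4\}$ and $d_{\rm eff}=\min\{d,k^2/\eta^2\}$. Then*

$$\mathtt{MSE}^*(\tau,\eta)\asymp\min\Big\{1,\ \max\Big\{\frac1{\eta^2},\frac{d_{\rm eff}}\tau\Big\}\Big\}.$$

*In particular,*

$$\mathtt{MSE}^*(\tau)\asymp\min\Big\{1,\frac d\tau,\frac{k^2}{\tau^2}\Big\}\quad\text{for }\tau\le k^2/4.$$

*For all $\tau$ we have $\mathtt{MSE}^*(\tau)\le(16k/\tau)^2$, and $\mathtt{MSE}^*(\tau)=0$ for $\tau\ge40k^2$.*

**Observations.**

1. *The dFIL bound needs more levels than dimensions.* For $\tau\ge d$, the bound $d/\tau$ has the right order only if $\tau d=O(k^2)$. This forces $d=O(k)$.

2. *A better trade-off between dFIL and utility need not mean better privacy.* Masking lowers the dFIL bound from $\eta_0^2$ to $16k\eta_0/d$ without changing the distribution of any trained model. It also preserves every RDP guarantee, by joint quasi-convexity of Rényi divergence (van Erven & Harremoës, 2014).

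3. *The attack has no bias on any stored sample.* Against the masked Gaussian mechanism, $\mathbb E\hat z=z$ for all $z\in G$. This is consistent with (1), which needs unbiasedness in a neighborhood of $z$.

4. *The data need not lie exactly on the grid.* Before masking, apply a smooth coordinatewise map of slope at most $3$ that sends each point within $1/(4k)$ of a level to that level. Such perturbations are then ignored, and the bounds in Theorem 2 grow by a factor of at most $9$.

## 6 Gaussian Mechanisms with FIL Accounting

Masking uses a data-dependent coin, so one may hope for better guarantees when the only randomness is additive Gaussian noise. The answer depends on whether the noise is added once or adaptively.

### 6.1 Output Perturbation

Let $\mathtt{MSE}^*_{\rm out}(\tau)$ be defined like $\mathtt{MSE}^*(\tau)$, but for learners $h=w^*(\mathcal D\cup\{z\})+\mathcal N(0,\sigma^2I)$. Here $w^*$ is deterministic, twice continuously differentiable in $z$, and of any finite dimension. This class includes the noisy encoders of Maeng et al. (2023).

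**Theorem 3.** *For $0<\tau\le k^2\sqrt d/256$,*

$$\mathtt{MSE}^*_{\rm out}(\tau)\asymp\min\Big\{1,\frac d\tau,\frac{dk^2}{\tau^2}\Big\}.$$

The lower bound combines sparse dithering with a Poincaré inequality. The construction shrinks the signal away from the grid instead of discarding the sample. It encodes each coordinate at several frequencies and decodes as in phase estimation (Kitaev, 1995), which avoids a logarithmic loss.

### 6.2 Private SGD

Full-batch private SGD (Abadi et al., 2016) with clipping norm $1$ performs the update

$$w_t=w_{t-1}-\frac\rho n\Big(\sum_{z'\in\mathcal D\cup\{z\}}\tilde g_t(z')+\mathcal N(0,\sigma^2I)\Big),$$

where $\tilde g_t$ is the clipped gradient of the loss at $w_{t-1}$. Guo et al. (2022, Theorem 3) bound the FIM of the final model by the accountant

$$\bar{\mathcal I}(z)=\mathbb E\sum_{t=1}^T\sigma^{-2}J_{\tilde g_t}(z)^\top J_{\tilde g_t}(z).$$

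The Jacobian is taken in $z$ with $w_{t-1}$ held fixed, and the expectation is over the run on $\mathcal D\cup\{z\}$.

**Theorem 4.** *For all $n,d,k$ and $\tau>0$, there are a smooth loss with $d+2$ parameters, an initial point, a learning rate and a noise multiplier such that, with $T=2$ and any $\mathcal D\in G^{n-1}$:*

1. *$\mathrm{Tr}\,\bar{\mathcal I}(z)\le\tau$ for all $z\in\mathcal Z$.*
2. *An attack that sees only $w_2$ and $\mathcal D$ has $\mathbb E\|\hat z-z\|^2/d\le(74k/\tau)^2$ for all $z\in G$.*

The first step measures how far the sample is from the grid, and that noisy measurement sets the strength of the second step. A single smooth step is an instance of output perturbation. Hence for $\tau=d=k^2$ with $k\ge256$, the same accountant value guarantees constant error after one step and allows error $O(1/d)$ after two.

## 7 Numerical Examples

We evaluate the closed-form bounds of Corollary 1 for common image formats. In each row, the stated dFIL bound holds on the entire cube, and the attack's error bound holds for every image in the format.

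| Format | $d$ | $k$ | dFIL | Bound (1) | Attack MSE |
|---|---|---|---|---|---|
| Binarized MNIST | 784 | 1 | 0.052 | $\ge19$ | arbitrarily small |
| CIFAR-10 | 3,072 | 255 | 10 | $\ge0.1$ | $\le0.018$ |
| $224\times224$ RGB | 150,528 | 255 | 1 | $\ge1$ | $\le0.00074$ |
| $1024\times1024$ RGB | 3,145,728 | 255 | 0.83 | $\ge1.2$ | arbitrarily small |

**Result.** Three rows meet the perfect privacy threshold and allow accurate reconstruction. The third row corresponds to a peak signal-to-noise ratio of 31 dB. For 8-bit MNIST and CIFAR-10 at a dFIL of $1$, however, our bound does not improve on a constant guess.

## 8 Discussion

We determined, up to constants, the reconstruction error that uniform bounds on Fisher information can guarantee for quantized data. Of the two bounds in (1), the spectral one extends to all attacks once it is truncated at a constant, provided $\eta\le k/2$. The trace bound extends only with $d_{\rm eff}$ in place of $d$. A dFIL value should therefore be accompanied by a spectral bound, or the learner should itself dither its inputs so that the results for continuous priors apply.

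Recent work by Cairney-Leeming et al. (2026) shows that under concentrated differential privacy, the budget that prevents reconstruction grows in proportion to the dimension. The trace of the Fisher information behaves in this way only up to $d\asymp k$. By Corollary 1, the largest trace that guarantees constant error is $\Theta(\min\{d,k\})$.

**Limitations.**

1. Our learners are designed to leak. They limit what can be deduced from FIL values, and do not show that the particular models of Guo et al. are vulnerable.

2. The constants in our upper and lower bounds are far apart. We also do not determine $\mathtt{MSE}^*(\tau)$ in the window $k^2/4<\tau<40k^2$.

3. Our lower bounds assume a uniform target and control of the FIM on the whole cube. Such control may be expensive to certify for neural networks.

## References

Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., and Zhang, L. Deep learning with differential privacy. *CCS*, 2016.

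Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T. A. A family of Bayesian Cramér-Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.

Athalye, A., Carlini, N., and Wagner, D. Obfuscated gradients give a false sense of security. *ICML*, 2018.

Balle, B., Cherubin, G., and Hayes, J. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.

Bourne, H. and Allison, R. F. From pixels to privacy-sensitive features: An information-theoretic framework for reconstruction bounds. arXiv:2610.13768, 2026.

Cairney-Leeming, M., Bombari, S., and Mondelli, M. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.

Chaudhuri, K., Guo, C., van der Maaten, L., Mahloujifar, S., and Tygert, M. Guarantees of confidentiality via Hammersley-Chapman-Robbins bounds. arXiv:2404.02866, 2024.

Dwork, C. and Lei, J. Differential privacy and robust statistics. *STOC*, 2009.

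Guo, C., Karrer, B., Chaudhuri, K., and van der Maaten, L. Bounding training data reconstruction in private (deep) learning. *ICML*, 2022.

Hannun, A., Guo, C., and van der Maaten, L. Measuring data leakage in machine-learning models with Fisher information. *UAI*, 2021.

Hwang, S., Li, Y., and Maeng, K. Spectrum-aware bounds on invertibility for privacy-enhancing instance encoding. arXiv:2608.23382, 2026.

Jeong, M., Dytso, A., and Cardone, M. A comprehensive study on Ziv-Zakai lower bounds on the MMSE. arXiv:2404.04366, 2024.

Kitaev, A. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

Maeng, K., Guo, C., Kariyappa, S., and Suh, G. E. Bounding the invertibility of privacy-preserving instance encoding using Fisher information. arXiv:2305.04146, 2023.

van Erven, T. and Harremoës, P. Rényi divergence and Kullback-Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

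Ziv, J. and Zakai, M. Some lower bounds on signal parameter estimation. *IEEE Trans. Inf. Theory*, 1969.

## A Standard Information Inequalities

We use two standard properties of Fisher information, and include their proofs for completeness.

**Lemma A.1.** *For a regular learner and $z,z+u\in\mathcal Z$,*

$$\mathrm{TV}(P_z,P_{z+u})\le\frac12\int_0^1\sqrt{u^\top\mathcal I_h(z+tu)\,u}\;dt.$$

*Proof.* We have $|p(h|z+u)-p(h|z)|\le\int_0^1|u^\top\nabla p(h|z+tu)|\,dt$. Integrate over $h$ and apply Cauchy–Schwarz for each $t$. ∎

**Lemma A.2.** *Let $p(h|z)=\sum_s\pi_s(z)p_s(h|z)$ be a finite mixture of regular families with FIMs $\mathcal I_s$. Suppose that the weights are smooth and nonnegative on $\mathbb R^d$ and sum to one. Then $p$ is regular and*

$$\mathcal I_h(z)\preceq\sum_{s:\pi_s(z)>0}\Big(\frac{\nabla\pi_s\nabla\pi_s^\top}{\pi_s}+\pi_s\mathcal I_s\Big).$$

*Proof.* Positivity and smoothness are immediate, and $\int\nabla p=\sum_s\nabla\pi_s=0$. If $\pi_s(z)=0$ then $\nabla\pi_s(z)=0$, so that term contributes to neither $p$ nor $\nabla p$. For the remaining terms and any $u$, Cauchy–Schwarz gives

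$$\frac{(u^\top\nabla p)^2}{p}\le\sum_s\frac{(u^\top\nabla(\pi_sp_s))^2}{\pi_sp_s}.$$

Expand the squares and integrate over $h$. The cross terms vanish because each score has mean zero. ∎

For a random vector, write $\mathrm{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$, and let $\mathrm{MI}$ denote mutual information in nats. We also use the following textbook facts, in which $X$ has independent coordinates.

- The Efron–Stein inequality: $\mathrm{Var}f(X)\le\sum_i\mathbb E\,\mathrm{Var}(f(X)\mid X_{-i})$.
- If $h=g(X)+\mathcal N(0,I)$, then $\sum_i\mathrm{MI}(X_i;h)\le\mathrm{MI}(X;h)\le\frac12\mathrm{Var}\,g(X)$.
- Pinsker's inequality: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

## B Proofs

We write $Z$ for the uniform target, and treat any randomness of the attack as part of $h$.

### Proof of Theorem 1

Let $\Lambda$ be the set of $m$ coordinates on which the attack has the smallest mean squared error, and let

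$$F(t)=\frac1m\sum_{i\in\Lambda}\mathbb P(|\hat z_i-Z_i|\ge t).$$

Then $\mathtt{MSE}\ge\int_0^\infty2tF(t)\,dt$.

*Dithering.* Let the $U_i$ be independent and uniform on $[0,1)$. Set $W_i=(kZ_i+U_i)/(k+1)$ for $i\in\Lambda$, and $W_i=Z_i$ otherwise. The coordinates of $W$ are independent. For $i\in\Lambda$, the variable $W_i$ is uniform on $[0,1)$, and $Z_i=Q(W_i)$ with $Q(x)=\lfloor(k+1)x\rfloor/k$. Since $W_i-Z_i=(U_i-Z_i)/(k+1)$ and $\mathbb E(U_i-Z_i)^2\le1/3$,

$$\mathbb E\|W-Z\|\le\frac{\sqrt{m/3}}{k+1}. \tag{3}$$

*Error on the dithered input.* Fix $j\in\{1,\dots,k\}$ and put $\Delta=j/(k+1)$. For $i\in\Lambda$, define

$$E_i(w)=P_w\big(|\hat z_i-Q(w_i)|\ge j/(2k)\big).$$

For $w_i<1-\Delta$ we have $Q(w_i+\Delta)=Q(w_i)+j/k$, and no estimate is at distance less than $j/(2k)$ from both values. By Lemma A.1,

$$E_i(w)+E_i(w+\Delta\mathbf e_i)\ge1-\mathrm{TV}(P_w,P_{w+\Delta\mathbf e_i})\ge1-\frac12\int_0^\Delta\sqrt{\mathcal I_h(w+s\mathbf e_i)_{ii}}\;ds.$$

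Integrate over $w_i\in[0,1-\Delta)$ and average over the other coordinates of $W$. This gives

$$2\,\mathbb E\,E_i(W)\ge1-\Delta-\frac\Delta2\,\mathbb E\sqrt{\mathcal I_h(W)_{ii}}.$$

At every $w$, we have $\frac1m\sum_{i\in\Lambda}\sqrt{\mathcal I_h(w)_{ii}}\le\nu$, by the spectral bound and by Cauchy–Schwarz with the trace bound. With $B=1+\nu/2$, it follows that

$$\frac2m\sum_{i\in\Lambda}\mathbb E\,E_i(W)\ge1-B\Delta.$$

*Removing the dither.* Given $(Z,W)$, Lemma A.1 shows that the event defining $E_i(W)$ has probability at least $E_i(W)-\frac\eta2\|W-Z\|$ under $P_Z$. By (3),

$$2F\Big(\frac j{2k}\Big)\ge1-\frac{Bj+\eta\sqrt{m/3}}{k+1}.$$

For $t\in(0,\frac12]$, take $j=\lceil2kt\rceil$. Then $F(t)\ge F(j/(2k))$ and $j/(k+1)\le2t+1/(k+1)$. Hence

$$2F(t)\ge A-2Bt,\qquad\text{where }A=1-\frac{B+\eta\sqrt{m/3}}{k+1}.$$

If $A\le0$ there is nothing to prove. Otherwise $A/(2B)\le\frac12$, and

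$$\mathtt{MSE}\ge\int_0^{A/(2B)}t(A-2Bt)\,dt=\frac{A^3}{24B^2}=\frac{A^3}{6(2+\nu)^2}.\qquad∎$$

### Proof of Theorem 2

Mask the samples independently. On $G$ we have $S=0$ and $\varphi(z)=z$, so masking does nothing there.

The masked version of $\mathcal D$ takes finitely many values, with probabilities that do not depend on $z$. By Lemma A.2, it suffices to prove the bounds for each value. The output density is then

$$q(z)\,p(h|\varphi(z))+(1-q(z))\,p(h|0),\qquad q=e^{-\lambda S}.$$

Let $J=\mathrm{diag}(\varphi'(z_i))$. Lemma A.2 gives regularity and

$$\mathcal I'(z)\preceq\frac{\nabla q\nabla q^\top}{q(1-q)}+q\,J\,\mathcal I_h(\varphi(z))\,J,$$

where the first term is absent if $q=1$. That term has rank one. By (2), its trace and its norm both equal

$$\frac{\lambda^2\|\nabla S\|^2}{e^{\lambda S}-1}\le4\pi^2k^2\lambda\cdot\frac{\lambda S}{e^{\lambda S}-1}\le4\pi^2k^2\lambda.$$

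Again by (2), the second term has norm at most $4\eta_0^2$, and trace at most $4\eta_0^2Se^{-\lambda S}\le4\eta_0^2/(e\lambda)$. For the stated $\lambda$, the trace bound equals $8\pi k\eta_0/\sqrt e\le16k\eta_0$.

For the last claim, choose $r_0<1/(2k)$ and a smooth function $\theta:[0,\infty)\to[0,\pi/2]$ such that $\theta=0$ near $0$, $\theta=\pi/2$ on $[r_0,\infty)$, and $0\le\theta'\le\sqrt{10}\,k$. This is possible because $\sqrt{10}>\pi$. The functions $q_s(z)=\cos^2\theta(\|z-s\|)$, for $s\in G$, are smooth and have disjoint supports.

Replace each sample $z$ by $s$ with probability $q_s(z)$, and by $0$ with the remaining probability. This fixes $G$. No mixture component depends on $z$, and at most one $q_s$ is positive at any point. By Lemma A.2, the FIM is zero unless some $q_s$ lies in $(0,1)$. In that case its trace is at most

$$\frac{\|\nabla q_s\|^2}{q_s(1-q_s)}=4(\theta')^2\le40k^2.\qquad∎$$

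### Proof of Corollary 1

*Lower bound.* Apply Theorem 1 with $m=\min\{d,\lfloor k^2/(4\eta^2)\rfloor\}$. Then $m\ge1$, $m\ge d_{\rm eff}/8$, and $\nu\le\eta\le\eta\sqrt m\le k/2$. The base of the quantization factor is at least

$$\frac k{k+1}\Big(1-\frac14-\frac1{2\sqrt3}\Big)\ge0.23.$$

The estimation factor is at least $\min\{1,\nu^{-2}\}/54$, and $\nu^{-2}=\max\{\eta^{-2},m/\tau\}$.

*Upper bound.* Guessing $\frac12$ in every coordinate has error at most $\frac14$. The Gaussian mechanism releases the sum of the samples plus $\mathcal N(0,\sigma^2I)$. Its FIM is $I/\sigma^2$, and subtracting the known samples gives an attack with error $\sigma^2$.

If $d\le k^2/\eta^2$, use this mechanism with $\sigma^2=\max\{\eta^{-2},d/\tau\}$. Otherwise mask it, with

$$\lambda=\frac{\eta^2}{8\pi^2k^2},\qquad\sigma^2=\max\Big\{\frac8{\eta^2},\frac{64\pi^2k^2}{e\,\eta^2\tau}\Big\}.$$

By Theorem 2 with $\eta_0=1/\sigma$, the norm is at most $\eta^2$ and the trace is at most $\eta^2/2+\tau/2\le\tau$.

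The formula for $\mathtt{MSE}^*(\tau)$ is the case $\eta^2=\tau$, since $d_{\rm eff}\ge1$. The bound $(16k/\tau)^2$ follows from Theorem 2 with $\sigma=16k/\tau$. For $\tau\ge40k^2$, use the last claim of Theorem 2 and let $\sigma\to0$. ∎

### Proof of Theorem 3

After rescaling, $h=g(z)+\mathcal N(0,I)$, and the constraint is $\|J_g\|_F^2\le\tau$ on $\mathcal Z$.

*Lower bound.* Let

$$L=\min\Big\{\frac14\sqrt{\frac d\tau},\ \frac{k\sqrt d}{12\tau}\Big\}.$$

The hypothesis on $\tau$ gives $Lk\ge4$. Put $j=k+1$ if $L\ge1$, and $j=\lfloor L(k+1)/2\rfloor$ otherwise. In both cases $j\ge2$ and $j/k\ge\min\{1,L\}/4$.

Split the $k+1$ levels into blocks of consecutive levels, each of size at least $j$ and less than $2j$. To the block $\{l_1/k,\dots,l_2/k\}$ attach the interval $[\frac{l_1}{k+1},\frac{l_2+1}{k+1}]$. This interval contains the block and has length at most $L$.

For the rest of the argument, condition on the block of every $Z_i$, and call its interval $C_i$. The $Z_i$ remain independent and are uniform on their blocks. We first show that $\mathrm{Var}\,g(Z)\le d/10$.

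Let $\gamma=\min\{1,Lk/\sqrt d\}$. Independently for each $i$, set $W_i=(kZ_i+U_i)/(k+1)$ with probability $\gamma$, and $W_i=Z_i$ otherwise, with $U_i$ as before. The law of $W_i$ is supported on $C_i$ and is at least $\gamma$ times the uniform law on $C_i$. For a continuously differentiable scalar function $f$, the variance is at most a quarter of the squared oscillation, so

$$\mathrm{Var}f(W_i)\le\frac14\Big(\int_{C_i}|f'|\Big)^2\le\frac{|C_i|}4\int_{C_i}(f')^2\le\frac{L^2}{4\gamma}\,\mathbb Ef'(W_i)^2.$$

Applying Efron–Stein to each component of $g$ gives $\mathrm{Var}\,g(W)\le L^2\tau/(4\gamma)$. Since $g$ is $\sqrt\tau$-Lipschitz, we also have $\mathbb E\|g(W)-g(Z)\|^2\le\tau\gamma d/(3k^2)$. By the triangle inequality in mean square, and by considering $\gamma=1$ and $\gamma<1$ separately,

$$\mathrm{Var}\,g(Z)\le\tau\Big(\frac L{2\sqrt\gamma}+\frac{\sqrt{\gamma d/3}}k\Big)^2\le\Big(\frac12+\frac1{\sqrt3}\Big)^2\tau\max\Big\{L^2,\frac{L\sqrt d}k\Big\}\le\frac d{10}.$$

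Hence $\frac1d\sum_i\mathrm{MI}(Z_i;h)\le\frac1{20}$.

An open interval of length $j/(2k)$ contains at most $\lceil j/2\rceil\le2j/3$ levels. An estimate independent of $Z_i$ therefore errs by at least $j/(4k)$ with probability at least $\frac13$. By Pinsker's and Jensen's inequalities,

$$\frac1d\sum_i\mathbb P\Big(|\hat z_i-Z_i|\ge\frac j{4k}\Big)\ge\frac13-\sqrt{\frac1{40}}\ge\frac16.$$

This holds for every choice of blocks, so $\mathtt{MSE}\ge\min\{1,L^2\}/1536$, which has the claimed order.

*Upper bound.* The constant guess and the Gaussian mechanism give errors $\frac14$ and $d/\tau$. It remains to achieve $O(dk^2/\tau^2)$, and we may assume $\tau\ge2000k\sqrt d$. Let $R\ge1$ be the largest integer with $1000\cdot2^Rk\sqrt d\le\tau$. For $0\le l<R$, set

$$a_l^2=17(R-l),\qquad\lambda_l=\frac{2^l}{k\sqrt d},\qquad\psi_l(x)=a_l\big(\cos(2^l\pi x),\sin(2^l\pi x)\big),$$

$$g_l(z)=e^{-\lambda_lS(z)}\big(\psi_l(\varphi(z_i))\big)_{i\le d},\qquad g=(g_0,\dots,g_{R-1}).$$

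The learner releases the sum of $g$ over the training set plus $\mathcal N(0,I)$. By the product rule and (2),

$$\|J_{g_l}\|_F\le e^{-\lambda_lS}\big(a_l\sqrt d\,\lambda_l\cdot2\pi k\sqrt S+a_l2^l\pi\cdot2\sqrt S\big)=4\pi a_l2^l\sqrt S\,e^{-\lambda_lS}.$$

Since $Se^{-2\lambda_lS}\le1/(2e\lambda_l)$ and $\sum_l(R-l)2^l\le2^{R+1}$,

$$\|J_g\|_F^2\le\frac{8\pi^2}e\,k\sqrt d\sum_la_l^22^l\le1000\cdot2^Rk\sqrt d\le\tau.$$

Now let $z\in G$ and fix a coordinate $x=z_i$. After subtracting the known samples, the adversary sees $y_l=\psi_l(x)+\mathcal N(0,I_2)$ for each $l$. Define the *depth* of a level $x'$ as the largest $r\le R$ such that $\|y_l-\psi_l(x')\|<a_l/2$ for all $l<r$. The attack outputs a level $\hat x$ of maximum depth.

Suppose that $x$ has depth $r$. For $l<r$ we have $\|\psi_l(\hat x)-\psi_l(x)\|<a_l$, so $2^l\pi(\hat x-x)$ is at distance less than $\pi/3$ from $2\pi\mathbb Z$. Starting from $|\pi(\hat x-x)|\le\pi$, induction gives $|2^l\pi(\hat x-x)|<\pi/3$ for all $l<r$. Thus $|\hat x-x|\le2^{-r}$, which also holds for $r=0$.

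For $r<R$, depth $r$ requires $\|y_r-\psi_r(x)\|\ge a_r/2$. This has probability $e^{-a_r^2/8}\le8^{-(R-r)}$. Therefore

$$\mathbb E(\hat x-x)^2\le\sum_{r=0}^R4^{-r}8^{-(R-r)}\le2\cdot4^{-R}=O(dk^2/\tau^2).\qquad∎$$

### Proof of Theorem 4

*The loss.* Put $\beta_0=\tau/(37k)$, $\lambda=\beta_0/k$ and $u(z)=\sqrt{1+\lambda S(z)}-1$. By (2) and the identity $\lambda S=u^2+2u$,

$$\|\nabla u\|^2\le\pi^2k^2\lambda,\qquad\lambda Se^{-u}\le4e^{-2}+2e^{-1}<1.28. \tag{4}$$

Let $M$ be large, to be fixed at the end. Choose two smooth functions:

- $\beta(a)=\beta_0e^{a/2}c(a)$, where $c$ is compactly supported, $0\le c\le1$, $|c'|\le\frac12$, and $c=1$ on $[-M,M]$. Then $|\beta(a)|$ and $|\beta'(a)|$ are at most $\beta_0e^{a/2}$.
- $\chi$, odd and bounded, with $|\chi'|\le1$ and $\chi(t)=t$ on $[-M,M]$.

The parameters are $w=(a,b,v)\in\mathbb R\times\mathbb R\times\mathbb R^d$. The initial point is $w_0=(a_0,0,0)$, with $a_0$ outside the support of $\beta$. Define

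$$f(z;w)=a\Big(u(z)+\frac{a_0}n\Big)-\beta(a)\Big(M\chi(b)+\sum_i\chi(v_i)\varphi(z_i)\Big).$$

The gradient $\nabla_wf$ is bounded. Choose $\sigma>0$ so that $\sigma\|\nabla_wf\|<1$ everywhere, and use the loss $\sigma f$ with learning rate $\rho=n/\sigma$. Clipping is never active, and

$$w_t=w_{t-1}-\sum_{z'}\nabla_wf(z';w_{t-1})+\xi_t,\qquad\xi_t\sim\mathcal N(0,I).$$

Step $t$ contributes $\mathbb E\|\nabla_z\nabla_wf(z;w_{t-1})\|_F^2$ to $\mathrm{Tr}\,\bar{\mathcal I}(z)$.

*The accountant.* At $w_0$, the gradient of $f$ is $(u(z)+a_0/n,0,0)$, so the first step contributes $\|\nabla u\|^2$. Since $u$ vanishes on $\mathcal D$, we have $w_1=(-u(z),0,0)+\xi_1$. In particular, $v_1$ is standard Gaussian and independent of $a_1$, and $\mathbb Ee^{a_1}=\sqrt e\,e^{-u}$.

At $w_1$, the only nonzero mixed derivatives are

$$\partial_{z_i}\partial_af=\partial_iu-\beta'(a_1)\chi(v_{1,i})\varphi'(z_i),\qquad\partial_{z_i}\partial_{v_i}f=-\beta(a_1)\chi'(v_{1,i})\varphi'(z_i).$$

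We have $\mathbb E\chi(v_{1,i})=0$ and $\mathbb E\chi(v_{1,i})^2\le1$. Adding the two steps and using (2) and (4),

$$\mathrm{Tr}\,\bar{\mathcal I}(z)\le2\|\nabla u\|^2+8\sqrt e\,\beta_0^2Se^{-u}\le20k^2\lambda+\frac{17\beta_0^2}\lambda=\tau.$$

This holds for every $M$.

*The attack.* Let $z\in G$, so that $w_1=\xi_1$. Let $s$ be the sum of the samples in $\mathcal D$, and let $\Pi$ be the projection onto $\mathcal Z$. The attack outputs

$$\hat z=\Pi\big(nMv_2/b_2-s\big).$$

Fix $\xi_1$ and $\xi_2$. Once $M>\|\xi_1\|_\infty$,

$$b_2=nM\beta_0e^{a_1/2}+(\xi_1+\xi_2)_b,\qquad v_2=\beta_0e^{a_1/2}(z+s)+(\xi_1+\xi_2)_v.$$

Hence, as $M\to\infty$,

$$\hat z\to\Pi\big(z+\beta_0^{-1}e^{-a_1/2}(\xi_1+\xi_2)_v\big).$$

By bounded convergence, $\mathbb E\|\hat z-z\|^2/d$ tends to a limit of at most $2\beta_0^{-2}\,\mathbb Ee^{-a_1}=2\sqrt e/\beta_0^2$, which is less than $4/\beta_0^2$. There are finitely many pairs $(\mathcal D,z)\in G^n$. One sufficiently large $M$ therefore gives error at most $4/\beta_0^2=(74k/\tau)^2$ for all of them. ∎
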